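# Timely Information Updating in Networks with Arbitrary Update Costs: A Cube-Root Law Without and With ML Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a network in which any number of devices send status updates to an access point. An adversary controls the operation duration, the speed at which each status ages, and the cost of updating each set of devices in each slot. For one device, the optimal competitive ratio is known to grow linearly with the range of the update cost. We show that this barrier disappears when the scheduler observes the current cost and each aging speed varies within a factor $\rho$. For every number of devices, with arbitrary subadditive costs and arbitrarily long outages, the optimal deterministic competitive ratio is exactly the root $\gamma$ of $(\gamma-1)(\sqrt{\gamma+1}-1)=1+\sqrt\rho$. It equals 3 for $\rho=1$ and grows as $\rho^{1/3}$, and randomization gains at most a constant factor. With untrusted machine learning (ML) advice, the best deterministic robustness at consistency $1+\epsilon$ is $\Theta(\rho/\sqrt{\epsilon^3(1+\epsilon)})$ for $0<\epsilon\le\rho^{1/3}$. The cube-root law persists when aging is driven by Poisson events with adversarial, observable intensities. Under arbitrary interference constraints, the optimal ratio becomes $\Theta(\sqrt\rho)$.

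## I. Introduction

A controller that coordinates vehicles, drones, or sensors can act only on the most recent report from each of them. The *age of information* [1] measures how stale these reports are. Every update lowers the age but consumes energy and bandwidth, so a scheduler must weigh one against the other. In a mobile network, both sides of this balance fluctuate. A status ages faster when its device speeds up, and an update becomes expensive or impossible when the channel fades.

Hsu and Tseng [2] formulated this problem for one device whose aging, update cost, update opportunities, and operation duration are all adversarial. Let $R$ be the ratio of the largest to the smallest update cost. They proved that the optimal competitive ratio is asymptotically $e^{1/R}/(e^{1/R}-1)\approx R$, and that no finite ratio is possible under unbounded outages. They also showed that an algorithm with ML advice cannot have consistency below $R$ and remain robust. They left networks of devices as an open direction.

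These results are discouraging, because fading can change the cost of an update by orders of magnitude. However, their lower bounds use a status that becomes stale once and then stops aging. This leaves a basic question. *If information keeps aging, how much does a network lose by not knowing its future update costs?*

Our first contribution answers this question exactly. Let the aging speed of each device vary adversarially within a factor $\rho$, and let the scheduler see the current costs. The joint cost may be any subadditive set function, chosen anew in every slot. The optimal deterministic competitive ratio is then the unique $\gamma=\gamma(\rho)>1$ with

$$(\gamma-1)\big(\sqrt{\gamma+1}-1\big)=1+\sqrt\rho \tag{1}$$

(Theorems 5 and 6). For example, $\gamma(1)=3$ and $\gamma(169)=8$, and $\gamma(\rho)=(1+o(1))\rho^{1/3}$. The ratio does not depend on the cost range, the outage lengths, or the number of devices. In particular, a network is no harder than a single device.

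Our second contribution concerns ML advice. For every $\epsilon\in(0,\rho^{1/3}]$, we obtain consistency $1+\epsilon$ with robustness $O(\rho/\sqrt{\epsilon^3(1+\epsilon)})$. This is optimal for deterministic algorithms up to a constant factor (Theorems 9 and 10). Thus, partial trust in the advice is useful throughout this range.

Our third contribution examines the two main assumptions. If a status ages only at random events, its realized increments have infinite range. Nevertheless, the optimal ratio remains $\Theta(\rho^{1/3})$, where $\rho$ now bounds the variation of the event *intensities* (Theorem 13). If instead subadditivity is dropped, so that arbitrary interference is allowed, the optimal ratio is $\Theta(\sqrt\rho)$ (Theorem 14).

## II. Related work

Most work on the age of information assumes stationary channels; see the survey [3]. Among adversarial models, the closest to ours is [2]. Liu et al. [4] gave a 3-competitive algorithm for one device with unit age increments, a fixed update cost, and an observed ON/OFF channel. For $N$ users sharing an unobserved channel, Banerjee et al. [5] placed the optimal ratio between $\Omega(N)$ and $O(N^2)$. Mandal et al. [6] treated observed channels for two and three users. Tripathi and Modiano [7] studied time-varying aging costs through regret.

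Our problem also generalizes TCP acknowledgment [8] and multi-level aggregation with linear delays. For fixed costs on a tree of depth $D$, Ahmadian et al. [9] obtained the ratio $2D$. Naor and Tsachor [10] studied joint replenishment with deadlines and varying opening costs, where a bounded ratio requires information about the future. For Poisson arrivals, Mari et al. [11] obtained a ratio of expectations of 210 on trees, and Lu et al. [12] obtained a ratio below 2.113 in a more general resource model. Both assume fixed costs and known, constant rates. Theorem 13 does not improve the latter constant, but it lets an adversary vary both the costs and the rates.

Several of our tools come from earlier work. The scheduling rule has the Max-Weight, or drift-plus-penalty, form [13], and quadratic age weights appear in [14]. The device-by-device comparison resembles smoothness arguments [15]. The converse uses geometric stages, as in the analysis of doubling strategies [16]. Section VII uses the virtual packets of [2] and builds on the accumulated-delay rule of [8].

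## III. System overview

A set of $N$ devices reports to an access point (AP) in slots $t=1,\dots,T$. In slot $t$, the scheduler selects a set $S(t)$ of devices to update.

### A. Age of information

As in [2], the age of device $i$ evolves as

$$A_i(t)=\begin{cases}0,& i\in S(t),\\ A_i(t-1)+\Delta A_i(t),& i\notin S(t).\end{cases}$$

We take $A_i(0)=0$. Except in Section VII, the increments are arbitrary numbers satisfying

$$b_i\le \Delta A_i(t)\le \rho\, b_i .$$

The base speeds $b_i>0$ may differ arbitrarily across devices. We call $\rho\ge1$ the *aging range*.

### B. Problem formulation

Updating a set $S$ in slot $t$ costs $C_t(S)\in[0,\infty]$, where $C_t(\emptyset)=0$. An infinite cost represents a missing update opportunity. Except in Section VIII, the costs are *subadditive*:

$$C_t(S\cup S')\le C_t(S)+C_t(S').$$

Examples include separate fading links, a shared wake-up cost plus individual costs, and the cheapest tree connecting $S$ to the AP in a changing graph. The costs in different slots need not be related.

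An instance $\mathcal I$ consists of $T$, the increments, and the costs. A schedule $\pi=(S(1),\dots,S(T))$ has total cost

$$J(\mathcal I,\pi)=\sum_{t=1}^T\Big(C_t(S(t))+\sum_{i=1}^N A_i(t)\Big).$$

We write $\mathrm{OPT}(\mathcal I)$ for its minimum over all schedules.

### C. Scheduling algorithm classification

An *online* algorithm knows $\rho$ and the base speeds. Before choosing $S(t)$, it observes $C_t$ and the increments of slot $t$. It knows nothing about later slots or about $T$.

Unlike the algorithms of [2], ours use the current cost. This is unavoidable for a guarantee independent of $R$, since an algorithm that updates without seeing the cost can be charged any amount.

**Definition 1.** An online algorithm $\pi$ is *$\gamma$-competitive* if $J(\mathcal I,\pi)\le\gamma\,\mathrm{OPT}(\mathcal I)$ for every $\mathcal I$. For a randomized algorithm, the left side is replaced by its expectation.

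An online algorithm *with ML* also receives a recommended set $\mathcal M(t)$ in each slot. We use the criteria of [17] in the form adopted by [2].

**Definition 2.** An algorithm with ML is *$\alpha$-consistent* if $J(\mathcal I,\pi)\le\alpha J(\mathcal I,\mathcal M)$ for all $\mathcal I$ and $\mathcal M$. It is *$\beta$-robust* if $J(\mathcal I,\pi)\le\beta\,\mathrm{OPT}(\mathcal I)$ for all $\mathcal I$ and $\mathcal M$.

## IV. A bidding framework for online scheduling

All our algorithms use the rule in Section IV-A and differ only in their bids. Section IV-B gives a condition under which this rule is competitive against a given schedule.

### A. Bidding algorithm

> **Algorithm 1.** In each slot $t$:
> 1. Each device $i$ computes a bid $V_i(t)\ge0$. Let $V_t(S)=\sum_{i\in S}V_i(t)$.
> 2. Update the set $S(t)$ that maximizes $V_t(S)-C_t(S)$. Break ties by a fixed order on the sets.

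For additive costs, each device simply compares its bid with its own cost. For general costs, we assume that the maximization is solved exactly and make no claim about its running time.

**Lemma 3.** *Let $S=S(t)$. For every set $B$,*

$$C_t(S)\le C_t(B)+V_t(S\setminus B)-V_t(B\setminus S). \tag{2}$$

*If $C_t$ is subadditive, then also*

$$V_t(B\setminus S)\le C_t(B). \tag{3}$$

*Proof.* Comparing the maximizer $S$ with $B$ gives (2). Comparing it with $S\cup B$ gives $V_t(B\setminus S)\le C_t(S\cup B)-C_t(S)\le C_t(B)$. ∎

### B. Comparison with an arbitrary schedule

Let $q_i(t)=(A_i(t-1)+\Delta A_i(t))/b_i$ be the normalized age that device $i$ reaches if it does not update. We consider the bids

$$V_i(t)=b_i\big(q_i(t)+\kappa_i(t)\,q_i(t)^2\big),\qquad \kappa_i(t)>0. \tag{4}$$

The first term is the immediate saving from an update. The second is a premium against future outages.

**Lemma 4.** *Let $\pi$ be Algorithm 1 with the bids (4), and let $\pi'=(B(1),\dots,B(T))$ be any schedule. Suppose that $\kappa^+,\kappa^->0$ satisfy*

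- *$\kappa_i(t)\le\kappa^+$ whenever $i\in S(t)\setminus B(t)$, and*
- *$\kappa_i(t)\ge\kappa^-$ whenever $i\in B(t)\setminus S(t)$.*

*Let $\gamma>1$, $g=\gamma-1$, and $\Gamma=2g(\kappa^++\gamma\kappa^-)-1$. If*

$$\Gamma>0\qquad\text{and}\qquad \frac{\gamma^2}{\Gamma}+\rho\le\frac{g}{2\kappa^+}, \tag{5}$$

*then $J(\mathcal I,\pi)\le\gamma J(\mathcal I,\pi')$.*

*Proof.* We may assume that $\pi'$ has finite cost. Adding $g$ times (3) to (2) gives

$$C_t(S(t))\le\gamma C_t(B(t))+V_t(S(t)\setminus B(t))-\gamma V_t(B(t)\setminus S(t)).$$

Let $A_i'$ denote the ages under $\pi'$. It suffices to show, for each device $i$, that

$$\sum_t\Big[A_i(t)-\gamma A_i'(t)+V_i(t)\big(\mathbf 1_{i\in S(t)\setminus B(t)}-\gamma\mathbf 1_{i\in B(t)\setminus S(t)}\big)\Big]\le0. \tag{6}$$

After dividing by $b_i$, we may take $b_i=1$.

Cut the timeline after every slot in which at least one of the two schedules updates $i$. Consider one resulting segment, with $\ell$ slots. Let $x$ be the age under $\pi$ just before the segment, and let $y_k$ be the sum of its first $k$ increments. Put $\theta=\kappa^++\gamma\kappa^-$. We claim that

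$$\sum_{k=1}^j(x-gy_k)+\kappa^+(x+y_j)^2\le\theta x^2\qquad(0\le j\le\ell). \tag{7}$$

To prove the claim, define the convex differentiable function

$$\psi(y)=\begin{cases}(gy-x)^2/(2g),& gy\le x,\\ (gy-x)^2/(2g\rho),& gy>x.\end{cases}$$

Since $1\le y_k-y_{k-1}\le\rho$, we have

$$\psi(y_k)-\psi(y_{k-1})\le\psi'(y_k)(y_k-y_{k-1})\le gy_k-x.$$

Summing over $k$ yields

$$\sum_{k=1}^j(x-gy_k)\le\frac{x^2}{2g}-\frac{(gy_j-x)^2}{2g\rho}.$$

Next, write $g(x+y_j)=\gamma x+(gy_j-x)$. The Cauchy–Schwarz inequality and (5) give

$$\kappa^+(x+y_j)^2\le\frac{\kappa^+}{g^2}\Big(\frac{\gamma^2}{\Gamma}+\rho\Big)\Big(\Gamma x^2+\frac{(gy_j-x)^2}{\rho}\Big)\le\frac{\Gamma x^2}{2g}+\frac{(gy_j-x)^2}{2g\rho}.$$

Adding the last two displays proves (7), because $\Gamma+1=2g\theta$.

Let $Z$ be the contribution of the segment to (6). If neither schedule updates in its $k$-th slot, that slot contributes at most $x+y_k-\gamma y_k=x-gy_k$. There are four cases for the last slot.

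1. *Only $\pi$ updates.* The slot contributes at most $x-gy_\ell+\kappa^+(x+y_\ell)^2$. Hence $Z\le\theta x^2$, and the next segment starts at age zero.
2. *Only $\pi'$ updates.* The slot contributes at most $x-gy_\ell-\gamma\kappa^-(x+y_\ell)^2$. Hence $Z\le\theta x^2-\theta(x+y_\ell)^2$, and the next segment starts at age $x+y_\ell$.
3. *Both update.* The slot contributes zero. By (7) with $j=\ell-1$, we have $Z\le\theta x^2$, and the next segment starts at age zero.
4. *Neither updates.* This is the final segment, and $Z\le\theta x^2$.

The first segment starts at age zero, so these bounds telescope to (6). ∎

## V. Online scheduling algorithm design without ML

### A. Achievability

**Theorem 5.** *Let $\gamma=\gamma(\rho)$ be defined by (1). Algorithm 1 with the bids (4) and*

$$\kappa_i(t)=\kappa=\frac1{2\sqrt{\rho(\gamma+1)}}$$

*is $\gamma$-competitive for every $N$ and all subadditive costs.*

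*Proof.* Let $g=\gamma-1$ and $s=\sqrt{\gamma+1}$. Then (1) reads $gs=\gamma+\sqrt\rho$. Apply Lemma 4 to an optimal schedule with $\kappa^+=\kappa^-=\kappa$. We have

$$\Gamma=2gs^2\kappa-1=\frac{\gamma}{\sqrt\rho},\qquad \frac{\gamma^2}{\Gamma}+\rho=\sqrt\rho\,(\gamma+\sqrt\rho)=\frac g{2\kappa}.$$

Thus (5) holds with equality. ∎

### B. Converse

**Theorem 6.** *For every $N\ge1$ and $\rho\ge1$, no deterministic online algorithm has a competitive ratio below $\gamma(\rho)$.*

*Proof.* (Sketch) The adversary uses geometrically growing stages, each consisting of slow aging followed by fast aging. It offers one update per stage, at a price slightly above what the algorithm can afford if the operation ends there. The algorithm must refuse every offer and eventually exceeds its ratio. The full proof is in Appendix A. ∎

Randomization does not change the order of growth.

**Lemma 7.** *Consider one device whose update cost varies within a factor $R\in[1,\infty]$. Every randomized online algorithm has a competitive ratio of at least $\frac14\min\{R,\rho^{1/3}\}$.*

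*Proof.* Let $b_1=1$, $c=\rho^{1/3}$, and $P=c^4$. Slot 1 has increment $\rho$ and cost $P$. Every later slot has increment 1 and cost $RP$.

If the algorithm updates in slot 1 with probability at least $1/2$, let $T=1$. The ratio is then at least $P/(2\rho)=c/2$.

Otherwise, let $T=\lceil c^2\rceil$. The expected cost is at least $\frac12\min\{RP,\rho T\}\ge\frac P2\min\{R,c\}$. Updating only in slot 1 costs $P+T(T-1)/2\le2P$. ∎

**Remark 8.** For one device with costs in $[C_m,RC_m]$, the optimal ratio is therefore $\Theta(\min\{R,\rho^{1/3}\})$. For the upper bound in $R$, follow [8] and update when the age cost since the last update would exceed $C_m$. Each completed cycle costs at most $(1+R)C_m$, while the optimum pays at least $C_m$ in it. In an incomplete final cycle, the optimum pays at least as much as the algorithm. Hence the linear growth found in [2] stops when $R$ reaches $\rho^{1/3}$.

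## VI. Online scheduling algorithm design with ML

The advice enters only through the premium in (4). Given a parameter $\epsilon\in(0,\rho^{1/3}]$, a device bids high when the advice recommends it and low otherwise:

$$\kappa_i(t)=\begin{cases}\kappa_H=\dfrac1{\epsilon(1+\epsilon)},& i\in\mathcal M(t),\\[2mm] \kappa_L=\dfrac{\epsilon}{10\rho},& i\notin\mathcal M(t).\end{cases} \tag{8}$$

A smaller $\epsilon$ expresses more trust in the advice.

**Theorem 9.** *For every $N$ and all subadditive costs, Algorithm 1 with (4) and (8) is $(1+\epsilon)$-consistent and $\big(1+10\rho/\sqrt{\epsilon^3(1+\epsilon)}\big)$-robust.*

*Proof.* (Sketch) We apply Lemma 4 twice. Against the advice, we take $(\kappa^+,\kappa^-)=(\kappa_L,\kappa_H)$. Against the optimum, we exchange the two values. The full proof is in Appendix B. ∎

**Theorem 10.** *Even for one device, every deterministic $(1+\epsilon)$-consistent algorithm has robustness at least $\rho/\sqrt{5\epsilon^3(1+\epsilon)}$.*

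*Proof.* (Sketch) The advice passes over many cheap updates and then recommends an expensive one. Consistency forces the algorithm to do the same. The full proof is in Appendix C. ∎

For $\epsilon\le\rho^{1/3}$, we have $\rho/\sqrt{\epsilon^3(1+\epsilon)}\ge1/\sqrt2$, so the two theorems match up to an absolute constant. The optimal deterministic robustness is $\Theta(\rho/\epsilon^{3/2})$ for $\epsilon\le1$ and $\Theta(\rho/\epsilon^2)$ for $1\le\epsilon\le\rho^{1/3}$. At the right endpoint, it meets the cube-root law. In contrast to the threshold behavior in [2], every consistency above 1 is compatible with finite robustness, even when $R=\infty$.

## VII. Random aging

Under metrics such as the age of version [18], a status ages only when the monitored process changes. Most increments can then be zero, and Theorem 5 does not apply. This section shows that it is enough for the *intensity* of changes to have bounded range.

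### A. Model and algorithm

The adversary fixes $T$, the subadditive costs, and intensities $\lambda_i(t)\in[1,\rho]$ in advance. In slot $t$, device $i$ receives a Poisson number of *virtual packets* with mean $\nu_i\lambda_i(t)$. Each packet has a positive weight, drawn from a distribution $F_i$ with finite mean. All these variables are independent. The increment $\Delta A_i(t)$ is the total weight received, and an update clears all packets of the device.

The algorithm observes $\lambda_i(t)$, which may represent the current speed of the device. It knows neither $\nu_i$ nor $F_i$. We compare its expected cost with that of an optimum that knows the entire realization.

Let $c=\rho^{1/3}$ and

$$\phi_i(r,t)=\sum_{\tau=r}^t\Big(1+\frac{\lambda_i(\tau)}{c^2}\Big).$$

We run Algorithm 1 with the bids

$$V_i(t)=\sum_r\Delta A_i(r)\,\phi_i(r,t), \tag{9}$$

where $r$ ranges over the slots after the previous update of $i$, up to and including $t$.

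### B. Analysis

For a packet, let $i$ be its device, $w$ its weight, and $r$ its arrival slot. Let $f$ be the last slot at whose end the algorithm still holds it, with $f=r-1$ if it is cleared on arrival. Its holding time is $X=f-r+1$. The total age cost is $\sum wX$, summed over all packets.

**Lemma 11.** *Suppose that a packet is held at the end of slot $t$. Moving its arrival to a later slot, or deleting it, does not change $S(1),\dots,S(t)$.*

*Proof.* We use induction on the slot $\tau$. Nothing changes before slot $r$. For $r\le\tau\le t$, only the bid of device $i$ can change, and it cannot increase. Since $i\notin S(\tau)$, the objective value of $S(\tau)$ is unchanged, and that of no other set increases. Thus $S(\tau)$ remains the first maximizer in the fixed order. ∎

A packet bids little when it arrives, so the optimum may clear it cheaply just before a long outage. To bound this advantage, we move each packet to a later slot of its holding period, where it has a larger bid. The main step is to show that the moved packets still fit inside a Poisson input.

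Fix numbers $\mu_i(t)\in(0,\lambda_i(t)]$ and $\delta_i(t)>0$, and let $\Lambda_i(t)=\sum_{\tau\le t}\mu_i(\tau)$. Independently *mark* each packet with probability $\mu_i(r)/\lambda_i(r)$. Give each marked packet an independent uniform *position* $u\in(\Lambda_i(r-1),\Lambda_i(r)]$. For a marked packet with $X\ge1$, define

$$m=\max\Big\{t\in\{r,\dots,f\}:\ u+\sum_{\tau=t}^f\delta_i(\tau)>\Lambda_i(t-1)\Big\},\qquad \ell=f-m+1. \tag{10}$$

The set in (10) always contains $r$.

**Lemma 12.** *With the sum taken over all marked packets having $X\ge1$,*

$$\mathbb E[\mathrm{OPT}]\ge\mathbb E\sum w\,\frac{\mu_i(m)}{\mu_i(m)+\delta_i(m)}\,\min\{\ell,\phi_i(r,m)\}.$$

*Proof.* (Sketch) Going backward in time, we shift all held packets by measure-preserving rotations. Lemma 11 ensures that the earlier decisions are unchanged. The result is a Poisson input that contains each marked packet in its slot $m$. On that input, (3) gives a lower bound for every schedule. The full proof is in Appendix D. ∎

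**Theorem 13.** *Under random aging, Algorithm 1 with the bids (9) satisfies*

$$\mathbb E[J]\le49\,\rho^{1/3}\,\mathbb E[\mathrm{OPT}]$$

*for every $N$ and all subadditive costs. No online algorithm guarantees a factor below $\rho^{1/3}/4$.*

*Proof.* (Sketch) We apply Lemma 12 with $(\mu,\delta)=(\lambda,\lambda)$, $(1,1)$, and $(\lambda,c)$. The first choice controls the intensity-dependent part of the bids. The other two control the age cost. The full proof is in Appendix E. ∎

## VIII. Interference constraints

We return to the adversarial increments of Section III and drop subadditivity. Assigning infinite cost to every conflicting set now models arbitrary, time-varying interference.

Let $n_i(t)$ be the number of slots since the previous update of $i$, including slot $t$. Put $z_i(t)=q_i(t)+\sqrt\rho\,n_i(t)$, and use the bids

$$V_i(t)=\frac{b_i\,z_i(t)^2}{\sqrt\rho}+36\sqrt\rho\,\Delta A_i(t). \tag{11}$$

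**Theorem 14.** *For every $N$ and arbitrary costs, Algorithm 1 with the bids (11) is $72\sqrt\rho$-competitive. Even for two devices, no randomized online algorithm has a competitive ratio below $\sqrt\rho/4$.*

*Proof.* See Appendix F. ∎

Subadditivity is thus essential for the exponent $1/3$. When it holds, the scheduler can pay to protect all endangered devices against an outage. Under interference, it may have to guess which one to protect.

## IX. Conclusion

This paper determined how much an updating network loses by not knowing its future costs. When the current cost is observable, the worst-case loss is governed by the aging range $\rho$. It is exactly $\gamma(\rho)\sim\rho^{1/3}$ for deterministic algorithms under subadditive costs, has the same order under random aging, and has order $\sqrt\rho$ under interference. We also determined the deterministic consistency–robustness trade-off up to a constant factor. Open questions include the exact randomized ratio, the randomized trade-off with advice, and random aging with unobserved intensities.

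## Appendix A. Proof of Theorem 6

It suffices to consider one device with $b_1=1$, since all other devices can be given free updates. Write $\gamma^*=\gamma(\rho)$ and $g^*=\gamma^*-1$. Suppose that a deterministic algorithm is $\gamma$-competitive with $1\le\gamma<\gamma^*$.

*The increments.* Stage 0 consists of $x_0$ slots with increment 1, where $x_0$ is a large integer. Let $x_j$ be the sum of all increments through stage $j$. Stage $j+1$ consists of $\lceil x_j/g^*\rceil$ slots with increment 1, followed by $\lceil x_j/(g^*\sqrt\rho)\rceil$ slots with increment $\rho$. By (1),

$$x_{j+1}\ge x_j\Big(1+\frac{1+\sqrt\rho}{g^*}\Big)=x_j\sqrt{1+\gamma^*}. \tag{12}$$

Let $\ell_j$ be the length of stage $j+1$. Let $h_j$ be the age cost of that stage when it starts at age zero and contains no update. With $\omega=1+1/\sqrt\rho$,

$$\ell_j=\frac{\omega x_j}{g^*}+O(1),\qquad h_j=\frac{\omega x_j^2}{(g^*)^2}+O(x_j).$$

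The implied constants depend only on $\rho$.

*The costs.* Updates have infinite cost except in the last slot of each stage $j$, where the cost is $P_j$. Let $H_j$ be the cost through stage $j$ of never updating. Let $W_j$ be the cost through stage $j$ of updating exactly at the ends of stages $0,\dots,j-1$. Neither quantity depends on $P_j$. Define

$$\sigma_j=\gamma W_j-H_j,\qquad P_j=\sigma_j+x_j+1.$$

We show by induction that $\sigma_j\ge0$ and that the algorithm never updates. Suppose that it has not updated before the last slot of stage $j$. The adversary could give that slot infinite cost and end the operation, so competitiveness requires $H_j\le\gamma W_j$. Thus $\sigma_j\ge0$ and $P_j>0$. If the algorithm updates at cost $P_j$ and the operation ends, it pays $H_j-x_j+P_j>\gamma W_j$. Hence it does not update.

*The contradiction.* We have $W_{j+1}\le W_j+P_j+h_j$ and $H_{j+1}=H_j+x_j\ell_j+h_j$. Therefore

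$$\begin{aligned}\sigma_{j+1}&\le(1+\gamma)\sigma_j+\gamma(x_j+1)+(\gamma-1)h_j-x_j\ell_j\\&=(1+\gamma)\sigma_j-\frac{\omega(\gamma^*-\gamma)}{(g^*)^2}\,x_j^2+O(x_j).\end{aligned}$$

For large $x_0$, there is thus an $\eta>0$ such that $\sigma_{j+1}\le(1+\gamma)\sigma_j-\eta x_j^2$ for all $j$. By (12), $x_j^2\ge(1+\gamma)^jx_0^2$. So $\sigma_j/(1+\gamma)^j$ decreases by at least $\eta x_0^2/(1+\gamma)$ in every stage. It eventually becomes negative, which contradicts $\sigma_j\ge0$. ∎

## Appendix B. Proof of Theorem 9

Let $\alpha=1+\epsilon$. Since $\epsilon\le\rho^{1/3}$, we have $\alpha^2\le4\rho$ and $\epsilon^2\alpha\le2\rho$. In particular, $\kappa_L\le\kappa_H$.

*Consistency.* Apply Lemma 4 with $\pi'=\mathcal M$ and $\gamma=\alpha$. A device updated only by the algorithm is not recommended, and a device updated only by the advice is recommended. We may therefore take $\kappa^+=\kappa_L$ and $\kappa^-=\kappa_H$. Then $\Gamma\ge2\epsilon\alpha\kappa_H-1=1$, and

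$$\frac{\alpha^2}{\Gamma}+\rho\le5\rho=\frac{\epsilon}{2\kappa_L}.$$

*Robustness.* Apply Lemma 4 to an optimal schedule, with $\kappa^+=\kappa_H$, $\kappa^-=\kappa_L$, and $g=10\rho/\sqrt{\epsilon^3\alpha}\ge1$. Put

$$K=\frac g{2\kappa_H}=\frac{g\epsilon\alpha}2=5\rho\sqrt{\alpha/\epsilon}\ge5\rho.$$

We have $2g\kappa_H=g^2/K$ and $2g\gamma\kappa_L\ge2g^2\kappa_L=20\rho/(\epsilon^2\alpha)\ge10$. Hence

$$\Gamma\ge\frac{g^2}K+\frac{18\rho}{\epsilon^2\alpha}>0.$$

Using $K-\rho\ge4K/5$ and $\epsilon\le\rho$, we obtain

$$\Gamma(K-\rho)\ge g^2-\frac{2g\rho}{\epsilon\alpha}+\frac{36g\rho}{5\epsilon}\ge g^2+5g\ge\gamma^2.$$

This is (5). ∎

## Appendix C. Proof of Theorem 10

Let $b_1=1$, $\alpha=1+\epsilon$, and $a=\max\{1,\rho/(\epsilon\alpha)\}$. For a large integer $n$, put $H(t)=\rho t(t+1)/2$ and $H=H(n)$. Consider the following input, which the adversary may end at any time.

- Slots $1,\dots,n-1$ have increment $\rho$ and cost $\epsilon H+\rho n+1$.
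- Slot $n$ has increment $\rho$ and cost $(a-1)H$.
- All later slots have increment 1 and infinite cost.

The advice recommends an update only in slot $n$. Below, $\rho$ and $\epsilon$ are fixed as $n\to\infty$.

Suppose that the algorithm first updates in a slot $t<n$. With $T=t$, it pays more than $H(t)+\epsilon H\ge\alpha H(t)$, while the advice pays $H(t)$. Consistency therefore rules out any update before slot $n$.

Suppose next that $a>1$ and that the algorithm does not update in slot $n$. Take $T=n+L$ with $L=\lfloor\rho n/\epsilon\rfloor$. Then

$$J(\mathcal I,\pi)-\alpha J(\mathcal I,\mathcal M)\ge H+\rho nL-\frac{\epsilon L(L+1)}2-\frac{\rho H}{\epsilon}=H-O(n)>0.$$

This also contradicts consistency. Hence, for $T=n$, the algorithm pays at least $aH-\rho n$. If $a=1$, the same bound holds whatever it does in slot $n$.

For $T=n$, an offline schedule can split the horizon into $j$ nearly equal parts by making $j-1$ updates. Its cost is $(1/j+(j-1)\epsilon)H+O(n)$. For $\epsilon\ge1/4$, take $j=1$, which makes the coefficient of $H$ equal to 1. For $\epsilon<1/4$, take $j=\lceil\epsilon^{-1/2}\rceil$, which makes it at most $2\sqrt\epsilon$. In both cases, the coefficient is at most $\sqrt{5\epsilon/\alpha}$.

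Letting $n\to\infty$ shows that the robustness is at least $a\sqrt{\alpha/(5\epsilon)}\ge\rho/\sqrt{5\epsilon^3\alpha}$. ∎

## Appendix D. Proof of Lemma 12

Condition on the unmarked packets, which remain fixed in every run of the algorithm below. The marked packets of device $i$ form a Poisson process of rate $\nu_i$ on $(0,\Lambda_i(T)]$, with independent weights from $F_i$. These processes are independent across devices. We call such a family *standard* on its intervals and denote this one by $\Pi_T$.

We construct a new input in steps $t=T,\dots,1$. At the start of step $t$, the family $\Pi_t$ is standard on the intervals $(0,\Lambda_i(t)]$ and produces the original decisions $S(1),\dots,S(t)$.

*Extension.* Extend $\Pi_t$ by an independent standard family on the *padding* intervals $(\Lambda_i(t),\Lambda_i(t)+\delta_i(t)]$. The algorithm ignores packets in the padding. Call a packet of the extended family *open* if it lies in the padding or is held at the end of slot $t$. Define its *depth* as $\Lambda_i(t)+\delta_i(t)$ minus its position.

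Label the open packets of each device in random order. Condition on the decisions $S(1),\dots,S(t)$, on all packets that are not open, and on the numbers and weights of the open packets.

For a fixed decision sequence, the open packets of device $i$ are exactly those in a fixed interval, which starts at the end of the slot of its last update (or at 0). Given their number, Poisson points in a fixed interval are independent and uniform. Hence the vector of depths is conditionally uniform on the bounded Borel set $\Omega$ of depth vectors that produce the given decisions.

*Rotation.* By Lemma 11, decreasing a coordinate never leaves $\Omega$. Moreover, all depths in $[0,\delta_i(t))$ lie in the padding and so have the same effect on the algorithm. Fix all coordinates except one, belonging to a packet of device $i$. Its admissible values, if there are any, thus form an interval with left endpoint 0 and some length $a\ge\delta_i(t)$.

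Replace this coordinate $d$ by $(d-\delta_i(t))\bmod a$. This rotation preserves Lebesgue measure on the interval. By Fubini's theorem, it preserves the uniform distribution on $\Omega$. Apply it once to each open packet in turn, each time using the current values of the other coordinates.

The resulting family is again standard on the extended intervals and produces the same decisions. Every open packet outside the padding had depth at least $\delta_i(t)$. Almost surely, its position has therefore increased by exactly $\delta_i(t)$.

*Output.* Declare the packets now in $(\Lambda_i(t-1),\Lambda_i(t)+\delta_i(t)]$ to be the arrivals of slot $t$ in the new input. Let $\Pi_{t-1}$ consist of the remaining packets. These two families are independent and standard. Since the algorithm is online, $\Pi_{t-1}$ produces $S(1),\dots,S(t-1)$, as required.

The remaining steps use only $\Pi_{t-1}$ and fresh randomness, so the outputs of different steps are independent. The new input is thus a random-aging input with intensities $\mu_i(t)+\delta_i(t)$.

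*Location of the original packets.* Consider a marked packet with $X\ge1$. In steps $t>f$, it is not open, and its position is $u\le\Lambda_i(t-1)$. It is therefore neither moved nor output. In each step $t\le f$ until it is output, it is open and moves by $\delta_i(t)$. By (10), it is output in slot $m$.

*Lower bound.* Keep each packet of the new input independently with probability $\mu_i(t)/(\mu_i(t)+\delta_i(t))$, where $t$ is its slot. The resulting input $\mathcal I'$ has intensities $\mu_i(t)\le\lambda_i(t)$. Adding packets cannot lower the optimum, so $\mathbb E[\mathrm{OPT}(\mathcal I')]\le\mathbb E[\mathrm{OPT}]$.

Let $(B(t))$ be an optimal schedule for $\mathcal I'$. Consider an original marked packet with $X\ge1$ that was kept. There are two cases.

1. The schedule does not update its device in slots $m,\dots,f$. Then the packet contributes at least $w\ell$ to the age cost of that schedule.
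2. We have $i\in B(t)$ for some $t\in\{m,\dots,f\}$. In the original run, $i\notin S(t)$. The packet therefore contributes $w\phi_i(r,t)\ge w\phi_i(r,m)$ to the original bid $V_t(B(t)\setminus S(t))$.

Inequality (3) holds for every set, so $V_t(B(t)\setminus S(t))\le C_t(B(t))$. Hence $\mathrm{OPT}(\mathcal I')$ is at least the sum of $w\min\{\ell,\phi_i(r,m)\}$ over these kept packets. Taking expectations proves the lemma. ∎

## Appendix E. Proof of Theorem 13

Write $O^*=\mathbb E[\mathrm{OPT}]$ and omit device indices. Definition (10) gives

$$\Lambda(m-1)-u<\sum_{\tau=m}^f\delta(\tau),\qquad \Lambda(m)-u\ge\sum_{\tau=m+1}^f\delta(\tau). \tag{13}$$

*Step 1: two preliminary bounds.* Take $\delta=\mu$, and suppose that $\mu(t)\le\bar\mu$ for all $t$. For a marked packet with $X\ge1$, let $Q=\sum_{\tau=r}^f\mu(\tau)$.

The second inequality in (13) gives $\sum_{\tau=r}^m\mu(\tau)\ge Q/2$. Thus $\phi(r,m)\ge m-r+1\ge Q/(2\bar\mu)$. The first gives $Q\le\bar\mu+\Lambda(f)-u\le3\bar\mu\ell$. Lemma 12 now yields $\mathbb E\sum wQ\le6\bar\mu O^*$, summed over the marked packets.

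Choosing $\mu=\lambda$ and then $\mu=1$, we obtain the following bounds, with sums over all packets:

$$\mathbb E\sum w\sum_{\tau=r}^f\lambda(\tau)\le6\rho\,O^*,\qquad D_1:=\mathbb E\sum\frac{wX}{\lambda(r)}\le6\,O^*. \tag{14}$$

*Step 2: the age cost.* Take $\mu=\lambda$ and $\delta=c$, so that every packet is marked. For $X\ge1$, write

$$X=(m-r)+\ell\,\mathbf 1_{\lambda(m)<c}+\ell\,\mathbf 1_{\lambda(m)\ge c}. \tag{15}$$

By (13), $\phi(r,m)\ge1+(\ell-1)/c\ge\ell/c$. Lemma 12 therefore bounds the expected weighted sum of the third term by $2cO^*$.

For the other two terms, we use the Mecke equation [19, Theorem 4.1]. For a Poisson process $\Pi$ with finite intensity measure $\eta$ and a nonnegative measurable function $G$, it states that

$$\mathbb E\sum_{p\in\Pi}G(p,\Pi)=\int\mathbb E\,G(p,\Pi\cup\{p\})\,\eta(dp).$$

Here $\eta=\nu_i\,du\,F_i(dw)$ on device $i$.

Accordingly, fix a realization, a device, and a weight $w$. Add one packet of that weight at position $u$. Its quantities $r,f,m,\ell$ are now functions of $u$, and we restrict attention to positions with $f\ge r$. Let $X(t)$ be its holding time when it is added in slot $t$. By Lemma 11,

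$$r(u)\le t\le f(u)\quad\Longrightarrow\quad f(u)-t+1\le X(t). \tag{16}$$

Suppose that $r(u)<t\le m(u)$. The inequality in (10) holds at $m$, and hence also at $t$. Together with (16), it gives $0\le\Lambda(t-1)-u<cX(t)$. Consequently,

$$\int(m-r)\,du\le c\sum_tX(t).$$

Next, consider the positions with $m(u)=t$. By (13), they satisfy

$$\Lambda(t-1)<u+c\,(f(u)-t+1)\le\Lambda(t)+c.$$

If $u<u'$ are two such positions, then $r(u)\le r(u')\le t\le f(u)$, so (16) gives $f(u')\ge f(u)$. These positions therefore lie in an interval of length at most $\lambda(t)+c$. Each has $\ell\le X(t)$ by (16). Consequently,

$$\int\ell\,\mathbf 1_{\lambda(m)<c}\,du\le2c\sum_tX(t).$$

The Mecke equation also gives $D_1=\sum_i\nu_i\int w\,\mathbb E\big[\sum_tX(t)\big]F_i(dw)$. Hence the first two terms of (15) have expected weighted sum at most $3cD_1$. By (14), the expected age cost satisfies

$$D:=\mathbb E\sum wX\le3cD_1+2cO^*\le20c\,O^*. \tag{17}$$

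*Step 3: the update cost.* Let $(B(t))$ be optimal for the original input. By (2), the update cost of the algorithm is at most $\mathrm{OPT}+\sum_tV_t(S(t)\setminus B(t))$. A packet appears in this sum at most once, in slot $f+1$. Its contribution is

$$w\phi(r,f+1)\le w\Big(X+\frac1{c^2}\sum_{\tau=r}^f\lambda(\tau)+1+c\Big).$$

The packets that appear have total weight at most $\mathrm{OPT}$. Indeed, the device of such a packet is not in $B(r)\cap S(r)$. So either the optimum holds the packet in slot $r$ and pays $w$, or the packet contributes at least $w$ to $V_r(B(r)\setminus S(r))\le C_r(B(r))$.

By (14), the expected update cost is thus at most $O^*+D+6cO^*+(1+c)O^*$. Together with (17), this gives

$$\mathbb E[J]\le2D+(7c+2)O^*\le49c\,O^*.$$

*Step 4: the lower bound.* Use the instance of Lemma 7 with $R=\infty$, and take its increments as the intensities. Give every packet weight $1/\nu$, where $\nu=\nu_1$. The expected costs of the two offline schedules in that proof are unchanged. The lower bound on the cost of the algorithm decreases by at most $T\,\mathbb E|\Delta A(1)-\rho|$, which tends to zero as $\nu\to\infty$. ∎

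## Appendix F. Proof of Theorem 14

*Upper bound.* Let $\pi'=(B(t))$ be an optimal schedule, with ages $A_i'$. By (2), it suffices to prove, for each device, that

$$\sum_tA_i(t)+\sum_{t:\,i\in S(t)\setminus B(t)}V_i(t)\le\sum_{t:\,i\in B(t)\setminus S(t)}V_i(t)+72\sqrt\rho\sum_tA_i'(t). \tag{18}$$

Take $b_i=1$. Cut the timeline into cycles after each update of $i$ by the algorithm. If both schedules update in the last slot of a cycle, discard that slot, since it contributes nothing to (18).

Consider a nonempty cycle. Let $q,n,z$ be the values of $q_i,n_i,z_i$ in its last slot, and let $H'$ be the age cost of $\pi'$ in the cycle. The age cost of the algorithm is at most $nq\le z^2/(4\sqrt\rho)$. If the algorithm updates in the last slot, then $\pi'$ does not, so the last increment is at most $H'$. The cycle therefore contributes at most

$$\frac{5z^2}{4\sqrt\rho}+36\sqrt\rho\,H' \tag{19}$$

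to the left side of (18).

Cut the cycle into pieces $1,\dots,k$ after each update by $\pi'$. Let $\zeta_j$ be the value of $z_i$ in the last slot of piece $j$, with $\zeta_0=0$. Put $Y_j=\zeta_j-\zeta_{j-1}$. The Cauchy–Schwarz inequality gives $\zeta_j^2\le\frac95\zeta_{j-1}^2+\frac94Y_j^2$. Hence $\frac54(\zeta_j^2-\zeta_{j-1}^2)\le\zeta_{j-1}^2+3Y_j^2$, and summing yields

$$\frac54z^2\le\sum_{j<k}\zeta_j^2+3\sum_{j\le k}Y_j^2. \tag{20}$$

Suppose that piece $j$ has increments $d_1,\dots,d_\ell$, with partial sums $y_0=0,y_1,\dots,y_\ell$. Let $G_j=\sum_{s<\ell}y_s+d_\ell$. Since $y_\ell\le G_j$, we have

$$y_\ell^2=\sum_{s\le\ell}d_s(y_s+y_{s-1})\le3\rho G_j.$$

Also $G_j\ge\ell(\ell-1)/2+1\ge\ell^2/3$. Hence $Y_j^2=(y_\ell+\sqrt\rho\,\ell)^2\le12\rho G_j$. By (20), the quantity (19) is at most

$$\sum_{j<k}\frac{\zeta_j^2}{\sqrt\rho}+36\sqrt\rho\sum_{j\le k}G_j+36\sqrt\rho\,H'.$$

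The sum of the $G_j$ is at most $H'$ plus the increments of the slots in which $\pi'$ updates. The algorithm does not update in those slots. Their bids (11) cover the first sum, together with $36\sqrt\rho$ times their increments. What remains is $72\sqrt\rho\,H'$, which proves (18).

*Lower bound.* Take two devices with $b_1=b_2=1$. Every permitted update is free, and every other set has infinite cost. In slot 1, both increments are $\rho$, and at most one device may update. Some device $j$ is then left without an update with probability at least $1/2$.

In slots $2,\dots,T$, with $T=\lceil\sqrt\rho\,\rceil$, both increments are 1, and only the other device may update. The expected cost of the algorithm is at least $\rho T/2$. An offline schedule updates $j$ in slot 1 and the other device in every later slot. It pays $\rho+T(T-1)/2\le2\rho$. The ratio is therefore at least $\sqrt\rho/4$. ∎
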